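# Oracle Data Integration with Noisy Embeddings under Smooth Latent Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-corrected outcomes are often analysed as if they were raw independent observations, which can invalidate inference. We show that the correction can be made so that such tests are asymptotically valid, although the variable being removed is never observed. Each of $n$ units has an $r$-dimensional latent embedding with a regular density, $q$ conditionally independent, unbiased, sub-Gaussian control measurements of it, and $p$ outcomes. The conditional distribution functions of the outcomes are unknown and $s$-Hölder in the embedding, with $s>1$. Without using the covariate of interest, we construct a matrix whose average distance from the oracle-corrected matrix vanishes. Any set of conditionally independent null columns has the oracle's joint law up to vanishing total variation, even given the true embeddings.

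For polynomially growing $p$ and $q$, the construction works when $np$ is polynomially smaller than $\min(q^s,n^{2s/r})$ and $q/p$ exceeds an explicit power of $n$. Any positive power suffices if $s\ge 2+r/2$, and the second requirement is automatic if $p\le n^{1/(2s-2)}$. No method succeeds when $np$ is polynomially larger than this minimum, or when $p$ is polynomially larger than $nq$.

## 1 Introduction

Data integration removes unwanted variation from a matrix of outcomes and passes the corrected matrix to other analysts. Those analysts choose their own covariates and tests, and they usually treat the rows as independent observations. Even when the unwanted variable is a known batch label, this practice can overstate significance (Nygaard et al., 2016; Li et al., 2023). In single-cell genomics the unwanted variable is often a continuous cell state that must itself be estimated.

Du, Roeder and Wasserman (2024) ask whether integrated data can support reliable inference. Their method sets the corrected outcomes aside and uses an estimated embedding as a covariate in a particular doubly robust estimator. Their guarantee for the effect adjusted for the true embedding requires an embedding error of $o(n^{-1/2})$. For an embedding that averages $q$ noisy measurements, this means $q\gg n$.

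We study the corrected outcomes themselves. Can one matrix be released so that every downstream test behaves as if the true embedding had been removed with the true model?

Let $U\in\mathbb R^r$ be the latent embedding, $Y\in\mathbb R^p$ the outcomes and $F_j(\cdot\mid u)$ the conditional distribution function of $Y_j$. An oracle would release the conditional ranks $V_j=F_j(Y_j\mid U)$. If a covariate $X$ is unrelated to $Y_j$ given $U$, then $V_j$ is uniform and independent of $(X,U)$. This holds however $X$ depends on $U$, so $U$ may be a confounder or a mediator.

Substituting an estimate of $U$ falls short even when $F_j$ is known. Suppose that $Y_j=U+e_j$ and that $\bar Z$ averages $q$ measurements $U+\xi_k$, with independent standard normal errors. The residuals $Y_j-\bar Z$ share the error $\bar\xi$. Their normalized row sums have variance $1+p/q$ instead of $1$, which is detected whenever $q\ll pn^{1/2}$. Nonlinearity adds a bias that depends on $U$, and estimating $F_j$ adds dependence between rows.

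We make three contributions.

1. Under the assumptions of Section 2.1 and two explicit growth conditions, we construct integrated outcomes whose null columns match the oracle in total variation (Theorem 1). For example, with $r=2$, $s=4$ and $p=n^{1/3}$, it suffices to have $q=n^{0.34}$. The embedding error is then of order $n^{-0.17}$.
2. Under the same conditions, every downstream test inherits the oracle's asymptotic level. Tests on a single outcome also inherit its local power (Section 3.2).
3. We prove two impossibility results (Theorem 2). The first shows that the boundary $np=\min(q^s,n^{2s/r})$ has the exact exponent wherever our condition on $q/p$ holds. The second shows that some condition on $q/p$ is necessary, even in a linear Gaussian factor model.

Related work is reviewed in Appendix A.

## 2 Oracle data integration

### 2.1 Model and target

Let $(X_i,U_i,Y_i,Z_i)$, $i=1,\ldots,n$, be independent copies of $(X,U,Y,Z)$, where $Z=(Z^{(1)},\ldots,Z^{(q)})$ and $Z^{(k)}\in\mathbb R^r$. Bold letters collect all $n$ units. Fix $s>1$ and $L\ge 2r$, and put $d=\lceil s\rceil-1$. Throughout,
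$$p\asymp n^{\kappa},\qquad q\asymp n^{\lambda}\qquad(\kappa\ge0,\ \lambda>0).$$

Let $\mathcal H^s(L)$ be the class of functions on $\mathbb R^r$ whose partial derivatives of orders $0,\ldots,d$ are bounded by $L$, and whose derivatives of order $d$ are $(s-d)$-Hölder with constant $L$.

**Assumption 1** (Control measurements). Given $U$, the vectors $Z^{(1)},\ldots,Z^{(q)}$ and $(X,Y)$ are mutually independent, and
$$E[\exp\{t^\top(Z^{(k)}-U)\}\mid U]\le\exp(L^2\|t\|^2/2)\qquad(t\in\mathbb R^r).$$

**Assumption 2** (Latent distribution). The density of $U$ lies between $1/L$ and $L$ on an open set $\mathcal U\subseteq(0,1)^r$ and vanishes elsewhere. Moreover, $P\{\operatorname{dist}(U,\mathcal U^c)\le t\}\le Lt$ for all $t>0$.

**Assumption 3** (Smoothness). For all $j$ and $y$, the map $u\mapsto F_j(y\mid u)$ is the restriction to $\mathcal U$ of a function in $\mathcal H^s(L)$.

Write $\mathcal P_n$ for the class of laws satisfying these assumptions. The outcomes may be continuous, discrete or zero-inflated. The measurement errors have conditional mean zero, but their laws are unknown and need not vary smoothly with $U$. Nothing is assumed about $X$ given $U$.

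**Remark 1** (From control outcomes to control measurements). Suppose a cell yields $q$ conditionally independent reads from control genes, each coming from gene $g$ with an unknown probability $\pi_g(U)$. Fix bounded loadings $\omega_g\in\mathbb R^r$, and let $Z^{(k)}$ be the loading of the $k$th read. Its conditional mean is $v(U)=\sum_g\pi_g(U)\omega_g$. If $v$ is injective, we may call $v(U)$ the embedding and read Assumptions 2 and 3 in that coordinate. The functions $\pi_g$ may be nonlinear, and the loadings need not estimate any true parameter.

Similarly, a Gaussian embedding with known covariance $\Sigma/q$ can be split into $q$ independent measurements with covariance $\Sigma$.

To handle ties, attach independent uniform variables $\zeta_{ij}$ to the outcomes, and define the oracle matrix by
$$V_{ij}=(1-\zeta_{ij})F_j(Y_{ij}-\mid U_i)+\zeta_{ij}F_j(Y_{ij}\mid U_i).$$
Call $\mathcal N\subseteq\{1,\ldots,p\}$ a *null set* if $X$ and the variables $Y_j$, $j\in\mathcal N$, are mutually independent given $U$. The submatrix $\mathbf V_{\mathcal N}$ then has independent uniform entries and is independent of $(\mathbf X,\mathbf U,\mathbf Z)$. The other outcomes may depend on $X$ and on one another.

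An *integration method* is a randomized map from $(\mathbf Y,\mathbf Z,\boldsymbol\zeta)$ to a matrix $\tilde{\mathbf Y}\in[0,1]^{n\times p}$. Its distortion and calibration error are
$$\mathsf D(P)=\frac1{np}\sum_{i,j}E|\tilde Y_{ij}-V_{ij}|,\qquad
\mathsf C(P)=\max_{\mathcal N\text{ null}}d_{\rm TV}\{(\mathbf X,\mathbf U,\tilde{\mathbf Y}_{\mathcal N}),(\mathbf X,\mathbf U,\mathbf V_{\mathcal N})\}.$$
We say that *oracle integration is possible* if some method makes both tend to zero uniformly over $\mathcal P_n$. Both criteria are needed, since pure noise has no calibration error.

### 2.2 Construction

We bin units by an estimated embedding. In a bin with centre $x$, we randomly alter a small fraction of the discretized outcomes, so that all units have almost exactly the same outcome distribution whatever their true embeddings. We then rank.

The alteration requires the difference $F_j(y\mid U_i)-F_j(y\mid x)$, which cannot be estimated to the precision needed for total variation. However, a random draw depends on a random probability only through its mean. A small and nearly unbiased estimate of the difference is therefore enough.

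Fix a small $\epsilon>0$ and set
$$B=\lceil n^\epsilon\rceil,\qquad T=\lceil s/\epsilon\rceil,\qquad \rho=B^3\max(q^{-1/2},n^{-1/r}),$$
$$h=B^4\rho,\qquad H=n^{-1/(2s+r)},\qquad N=\lfloor nH^rB^{-r-1}\rfloor .$$
Let $\mathcal A=\{\alpha\in\mathbb N_0^r:|\alpha|\le d\}$. A polynomial of degree at most $d$ is determined by its values on $\mathcal A$, because the falling-factorial basis is triangular on this set.

(i) *Splitting the measurements.* For each unit, form $T+1$ blocks of $\lfloor q/(2T+2)\rfloor$ measurements and $pd$ blocks of $\lfloor q/(2pd)\rfloor$ measurements, all disjoint. Their averages are:

- the *locator* $\hat U_i$;
- the *shared* averages $W_{i1},\ldots,W_{iT}$;
- for each outcome $j$, the *private* averages $W_{ij1},\ldots,W_{ijd}$.

For a smooth function $g$ of the embeddings of several units, stack their locators as $\hat u$ and their $t$th shared averages as $W_t$, and define
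$$\hat g=\sum_{t=0}^T\frac1{t!}\nabla^tg(\hat u)[W_1-\hat u,\ldots,W_t-\hat u].\tag{1}$$

(ii) *Splitting the units.* Reserve $B-1$ *cut units*. Also reserve one *pilot pool* and one *donor pool* for each $\alpha\in\mathcal A$, each of $\lfloor nB^{-1/2}\rfloor$ units. The remaining units are *recipients*.

For outcome $j$, order the pairs $(Y_{ij},\zeta_{ij})$ of the cut units lexicographically as $t_{j1}<\cdots<t_{j,B-1}$. Put $I_{ijb}=1\{(Y_{ij},\zeta_{ij})\le t_{jb}\}$.

The bin of $x\in\rho\mathbb Z^r$ is $x+[-\rho/2,\rho/2)^r$. Divide the recipients with locators in this bin into *groups* of $B^2$, leaving fewer than $B^2$ over.

- A *donor set* for $x$ contains, for each $\alpha$, one unit of donor pool $\alpha$ with locator in the bin of $x+h\alpha$.
- A *pilot set* for $x$ contains, for each $\alpha$, one pilot unit with locator within $H/B$ of $x+H\alpha$.

A bin is *active* if it has at least one group, $N$ disjoint pilot sets, and enough disjoint donor sets to give $2B$ to each group. All choices are made in index order. No donor serves two groups.

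(iii) *Pilot polynomial.* Fix an active bin $x$. For points $(u_\alpha)$, let $\mathsf M$ be the matrix with entries $\{(u_\alpha-x)/H\}^\beta$, $\alpha,\beta\in\mathcal A$. For each pilot set $(k_\alpha)$, apply (1) to $\mathsf M^{-1}$ and multiply by the vector $(I_{k_\alpha jb})_\alpha$. Average over the $N$ sets, divide entry $\beta$ by $H^{|\beta|}$, and truncate to $[-L,L]$. Call the result $\hat\theta_\beta$, and put
$$G_{jb}(u)=\sum_{1\le|\beta|\le d}\hat\theta_\beta(u-x)^\beta .$$
For a recipient or donor $k$, obtain $\hat G_{kjb}$ by replacing each monomial $(u-x)_{l_1}\cdots(u-x)_{l_t}$ with $(W_{kj1}-x)_{l_1}\cdots(W_{kjt}-x)_{l_t}$. This is conditionally unbiased for $G_{jb}(U_k)$.

(iv) *Donor correction.* Let $\mathcal L_\alpha$ be the Lagrange polynomials of degree at most $d$ for nodes $(u_\alpha)$. Define
$$w_\alpha\{u,(u_\beta)_\beta\}=\mathcal L_\alpha(u)-\mathcal L_\alpha(x).$$
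For a recipient $i$ and a donor set $(k_\alpha)$, let $\hat w_\alpha$ be the estimate (1) of this function at their embeddings. Given a coin $A_{ij}\in\{0,1\}$, put
$$\Delta_{ijb}=\hat G_{ijb}+BA_{ij}\sum_{\alpha\in\mathcal A}\hat w_\alpha(I_{k_\alpha jb}-\hat G_{k_\alpha jb}).\tag{2}$$
No donor set is needed when $A_{ij}=0$.

**Algorithm 1** (Integration with control measurements). For each group in an active bin and each outcome $j$, perform the following steps with fresh randomness.

1. Draw independent Bernoulli$(1/B)$ coins $A_{ij}$. If more than $2B$ equal one, reset all to zero. Assign distinct donor sets to the recipients with $A_{ij}=1$.
2. Draw levels $K_{ij}\in\{1,\ldots,B\}$ independently, with
$$P(K_{ij}\le b)=(1-B^{-1})(I_{ijb}-\Delta_{ijb})+bB^{-2}\qquad(b=1,\ldots,B-1).\tag{3}$$
If (3) is not a distribution function, set $K_{ij}=1$.
3. Rank the levels within the group, breaking ties at random. Draw $B^2$ independent uniforms, and give the $k$th smallest to the unit of rank $k$ as $\tilde Y_{ij}$.

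Fill all remaining rows with independent uniforms.

**Remark 2** (Why there are two correction terms). The private averages are noisy, but their errors are independent across outcomes. They remove the part of the latent effect that the pilot has learned. The donors remove the pilot's error in expectation, and this requires the more precise shared averages. Noise common to different outcomes therefore enters only through the product of the embedding error and the pilot error. This product has mean almost zero, so it contributes to the $\chi^2$ divergence through its fourth power.

## 3 Statistical properties of the integrated outcomes

### 3.1 Calibration and distortion

Consider the growth conditions
$$1+\kappa<s\min(\lambda,2/r),\tag{4}$$
$$\lambda-\kappa>\sigma:=\frac{\max(0,\,r+4-2s)}{4s+2r}.\tag{5}$$
Together they imply that
$$\mathcal E_n=np\,(q^{-s}+n^{-2s/r})+n\,(p/q)^2\,n^{-4(s-1)/(2s+r)}$$
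tends to zero polynomially.

**Theorem 1** (Oracle integration). *Suppose Assumptions 1–3 and conditions (4)–(5) hold. For every sufficiently small $\epsilon>0$, there is a constant $C$ such that Algorithm 1 satisfies, for all large $n$, all laws in $\mathcal P_n$ and all null sets $\mathcal N$,*
$$d_{\rm TV}^2\{(\mathbf X,\mathbf U,\hat{\mathbf U},\tilde{\mathbf Y}_{\mathcal N}),(\mathbf X,\mathbf U,\hat{\mathbf U},\mathbf V_{\mathcal N})\}\le Cn^{(14s+4r+28)\epsilon}\,\mathcal E_n,\tag{6}$$
$$\max_{1\le j\le p}\frac1n\sum_{i=1}^nE|\tilde Y_{ij}-V_{ij}|\le Cn^{-\epsilon/(r+2)}.\tag{7}$$
*In particular, oracle integration is possible.*

The algorithm needs no external reference sample and does not know $\mathcal N$. Column $j$ of its output uses no other outcome, so strong effects elsewhere do not contaminate the null columns. The bound (7) covers non-null columns as well.

### 3.2 Downstream inference

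An analyst may use the integrated outcomes, the locators and any covariate. For an arbitrary statistic $S_j(\mathbf X,\hat{\mathbf U},\tilde{\mathbf Y}_{\cdot j})$, compute its randomized $p$-value as though $\tilde{\mathbf Y}_{\cdot j}$ were an independent uniform sample.

**Corollary 1** (Multiple testing with arbitrary statistics). *Under the conditions of Theorem 1, the $p$-values indexed by a null set are jointly within total variation $o(1)$ of independent uniforms, uniformly over the choice of statistics. In particular, Bonferroni's procedure at level $a$ rejects a member of that set with probability at most $a+o(1)$.*

The added randomness has no first-order cost in power relative to the oracle matrix.

**Proposition 1** (Local power). *Assume the conditions of Theorem 1. Suppose $(X,U)$ has a fixed law $\mu$, and $(X,U,V_j)$ has density $1+n^{-1/2}g$ with respect to $\mu\otimes\mathrm{Unif}(0,1)$ for a fixed bounded function $g$. Then*
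$$d_{\rm TV}\{(\mathbf X,\mathbf U,\hat{\mathbf U},\tilde{\mathbf Y}_{\cdot j}),(\mathbf X,\mathbf U,\hat{\mathbf U},\mathbf V_{\cdot j})\}\to0 .$$

### 3.3 Limits of integration

**Theorem 2** (Impossibility). *Suppose an integration method satisfies $\sup_{\mathcal P_n}\mathsf D\to0$. Then $\sup_{\mathcal P_n}\mathsf C\to1$ in each of the following cases:*

*(i) $1+\kappa>s\min(\lambda,2/r)$;*

*(ii) $\kappa>1+\lambda$.*

Part (ii) holds for every $s$, and its proof uses a one-factor Gaussian model. A factor can be too weak for the outcomes to improve the embedding appreciably, yet leave a visible trace when very many outcomes are combined.

**Corollary 2** (Phase transition). *Suppose that (5) holds or that $\kappa\le1/(2s-2)$. Then oracle integration is possible if $1+\kappa<s\min(\lambda,2/r)$, and impossible if $1+\kappa>s\min(\lambda,2/r)$. When $s\ge2+r/2$, condition (5) is simply $\kappa<\lambda$.*

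For a fixed number of outcomes and $s>\max(1,r/2)$, the critical number of control measurements is thus $n^{1/s}$, up to subpolynomial factors. The corresponding embedding error is $n^{-1/(2s)}$. Above this threshold, the algorithm can also be run separately on each of arbitrarily many dependent outcomes. Every null column is then calibrated individually.

## 4 Discussion

Under the stated conditions, a corrected matrix can be asymptotically free of a latent variable that is estimated far less precisely than $n^{-1/2}$. The guarantee concerns analyses of the integrated outcomes and the locators. It does not cover analyses that also use the raw null outcomes or the remaining control measurements.

Several questions remain. We do not settle the boundary cases, or the region where (4) holds and $-1\le\lambda-\kappa\le\sigma$. Assumption 1 does not cover control outcomes that have both unknown nonlinear means and unknown overdispersion. Under fixed alternatives we prove (7), but we do not provide confidence intervals for effect sizes. Finally, the tuning was chosen to identify the exponents. The distortion rate is slow, and we have not studied finite-sample performance.

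# Supplementary material

**Notation.** Constants $c,C>0$ may depend on $r,s,L,\epsilon$ and the growth rates of $p$ and $q$. They do not depend on $n$ or on the law in $\mathcal P_n$. All statements are for large $n$. An event is *negligible* if its probability is at most $n^Ce^{-cB}$.

## A Related work

**Batch correction.** Johnson et al. (2007) and Gagnon-Bartsch and Speed (2012) correct outcomes under linear models, and Ling et al. (2022) use conditional quantiles. Nygaard et al. (2016) and Li et al. (2023) study the inferential errors caused by correction with known batches.

**Latent confounders.** Wang et al. (2017), Miao et al. (2018), Feng (2020), Du et al. (2024) and Deaner et al. (2025) identify or estimate specified effects. Bonhomme et al. (2024) use higher-order orthogonality to tolerate noisy incidental parameters. These results concern particular parameters, whereas (6) concerns the law of a released matrix.

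**Validity for arbitrary statistics.** Conditional ranks as nonparametric residuals are studied by Patra et al. (2016). Berrett et al. (2020) and Kim et al. (2022) give total variation guarantees for permutation tests with observed conditioning variables. Our final ranking step is a form of local permutation. Barber and Janson (2022) and Bhaduri et al. (2025) construct approximately exchangeable copies under parametric null models. Some restriction on the model is unavoidable even when $U$ is observed (Shah and Peters, 2020).

The term $n^{-2s/r}$ in our bounds is present for observed $U$ too. It parallels the smoothness thresholds of Robins et al. (2009) and the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). Our contribution concerns unobserved $U$ and growing $p$.

**Borrowed tools.** Formula (1) is the sample-split Taylor estimator used in smooth functional estimation; see Koltchinskii and Li (2023). Sampling with unbiased estimates of probabilities is standard in the Bernoulli factory literature (Łatuszyński et al., 2011). Splitting reads to obtain independent copies follows Neufeld et al. (2024). The proofs also use the classical second-moment calculation for mixtures, random-sign perturbations and moment matching.

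## B Proof of Theorem 1

### B.1 Preliminaries

Put $\ell=Bq^{-1/2}$, $\eta=B(p/q)^{1/2}$ and $\tau=B^{r+1}H^{s-1}$. By definition,
$$\ell\le B^{-2}\rho,\qquad n\rho^r\ge B^3,\qquad(\ell/h)^T\le n^{-s}\le h^s.$$
Condition (4) gives $\min(\lambda/2,1/r)>1/(2s)$, and (5) gives $\lambda>\kappa$. We can therefore take $\epsilon$ so small that
$$\eta\le B^{-3},\qquad h\le H\le B^{-6},\qquad\tau\le1,\qquad B^{14s+4r+28}\mathcal E_n\to0.\tag{S1}$$

*Bounded errors.* Let $e$ be the error of a block average. Let $a=\eta$ for a private block and $a=\ell$ otherwise. Given $U$, sub-Gaussianity yields $P(\|e\|>a)\le\gamma:=Ce^{-cB^2}$. Since $Ee=0$, the vector $m=E\{e1(\|e\|\le a)\}$ has norm at most $C\gamma^{1/2}$.

Independently for each block, replace $e$ by $e1(\|e\|\le a)$ with probability $1-\gamma^{1/4}$, and by $-m(1-\gamma^{1/4})\gamma^{-1/4}$ otherwise. The new error has conditional mean zero and norm at most $a$. Conditional independence is preserved, and the event that any block changes is negligible. We may thus assume that all block averages are exactly unbiased and satisfy these bounds surely.

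*Cut points.* Let $F_{jb}(u)=P\{(Y_j,\zeta_j)\le t_{jb}\mid U=u\}$, with $F_{j0}=0$ and $F_{jB}=1$. Each $F_{jb}$ is a convex combination of some $F_j(y\mid u)$ and $F_j(y-\mid u)$. By the Arzelà–Ascoli theorem, the left limit also has an extension in $\mathcal H^s(L)$. Hence so does $F_{jb}$, and we fix one.

### B.2 Auxiliary lemmas

**Lemma B1.** *Condition on the embeddings and locators of a bounded number of units, stacked as $u$ and $\hat u$. Suppose $\|\nabla^tg\|\le Ca^{-t}$ on the segment between them for $1\le t\le T+1$, where $a\ge\ell$. Then*
$$|\hat g-g(u)|\le C\ell/a,\qquad|E\hat g-g(u)|\le C(\ell/a)^{T+1}.$$

*Proof.* Term $t\ge1$ of (1) is at most $C(\ell/a)^t$ in absolute value, and $|g(\hat u)-g(u)|\le C\ell/a$. The $W_t$ are independent with mean $u$. By multilinearity, $E\hat g$ is the Taylor polynomial of order $T$ about $\hat u$, evaluated at $u$. ∎

After centring at $x$ and rescaling by $H$ or $h$, the functions $\mathsf M^{-1}$ and $w_\alpha$ are fixed rational functions. They are smooth when the nodes are near $\mathcal A$, and the rescaled true and estimated nodes are within $C/B$ of $\mathcal A$. Lemma B1 therefore applies with $a=H$ and $a=h$, respectively.

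For the weights, with $w_\alpha$ evaluated at the true embeddings, this gives
$$|w_\alpha|+|\hat w_\alpha|\le C\rho/h,\qquad|\hat w_\alpha-w_\alpha|\le C\ell/h,\qquad|E\hat w_\alpha-w_\alpha|\le Ch^s.\tag{S2}$$
The first bound uses $\|U_i-x\|\le C\rho$. Also $\sum_\alpha w_\alpha\equiv0$, so $\sum_\alpha\hat w_\alpha=0$ by linearity of (1).

The coefficients of $G_{jb}$ are bounded and its constant term is zero. Hence $|\hat G_{kjb}|\le C(\eta+h)$ for recipients and donors. By (S1) and (S2),
$$|\Delta_{ijb}|\le CB^{-3}\le B^{-2}/2.\tag{S3}$$
Thus (3) always defines a distribution function.

Let $\mathcal F$ be generated by all embeddings, all locators, and all data of the cut and pilot units. The groups, the donor sets and the polynomials $G_{jb}$ are $\mathcal F$-measurable. In an active bin $x$, put $R_{jb}=F_{jb}-G_{jb}$, so that $R_{jb}(x)=F_{jb}(x)$.

**Lemma B2.** *There is an event $\Omega\in\mathcal F$ with negligible complement on which, for every active bin $x$ and all $j,b$,*
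$$|R_{jb}(u)-R_{jb}(x)|\le Ch\tau\qquad\text{whenever }\|u-x\|\le(d+1)h.$$

*Proof.* Condition on the embeddings, locators and cut points, and let $\theta_\beta=\partial^\beta F_{jb}(x)/\beta!$. The vectors computed from the $N$ pilot sets are independent and bounded. The shared averages are independent of the outcomes. By Lemma B1 and Taylor's theorem, each vector therefore has mean $(H^{|\beta|}\theta_\beta)_\beta+O(H^s)$.

There are at most $n$ active bins. By Hoeffding's inequality and a union bound, all coordinates of all the averages are within $BN^{-1/2}$ of their means outside a negligible event. Since $nH^r=H^{-2s}$, we have $BN^{-1/2}\le CB^{r+1}H^s$. Truncation cannot increase the error, so
$$|\hat\theta_\beta-\theta_\beta|\le CB^{r+1}H^{s-|\beta|}.$$
Using $h\le H$,
$$|R_{jb}(u)-R_{jb}(x)|\le Ch^s+CB^{r+1}\sum_{k=1}^dH^{s-k}h^k\le Ch\tau.\qquad∎$$

Fix a group in bin $x$, and let $\Xi$ collect the shared averages of its recipients and donors. Define
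$$\bar Q_j(b)=(1-B^{-1})F_{jb}(x)+bB^{-2},\qquad Q_j(b)=\bar Q_j(b)-\bar Q_j(b-1).$$
The point $x$ is within $C\rho$ of $\mathcal U$, so $Q_j(b)\ge B^{-2}-C\rho\ge B^{-2}/2$. Hence $Q_j$ is a probability vector.

**Lemma B3.** *On $\Omega$, given $\mathcal F$ and $\Xi$, the levels $(K_{ij})_i$ of the group have density $1+\delta_j^\Xi$ with respect to $Q_j^{\otimes B^2}$, where*
$$\|\delta_j^\Xi\|_\infty\le CB^5(\ell\tau+h^s),\qquad\|E(\delta_j^\Xi\mid\mathcal F)\|_\infty\le CB^5h^s .$$

*Proof.* We drop the index $j$. For a recipient $i$ and a donor set $(k_\alpha)$, define $e_{ib}$ by
$$\sum_\alpha\hat w_\alpha R_b(U_{k_\alpha})=R_b(U_i)-R_b(x)+e_{ib}.$$
Within $(d+1)h$ of $x$, the function $R_b$ differs from a polynomial of degree at most $d$ by $O(h^s)$. The true weights are exact for such polynomials, and both sets of weights sum to zero. Therefore
$$e_{ib}=\sum_\alpha(\hat w_\alpha-w_\alpha)\{R_b(U_{k_\alpha})-R_b(x)\}+O(h^s).$$
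By (S2) and Lemma B2,
$$|e_{ib}|\le C(\ell\tau+h^s),\qquad|E(e_{ib}\mid\mathcal F)|\le Ch^s.\tag{S4}$$

Now condition also on the coins, which determine the assignment of donor sets. Different recipients use disjoint outcomes and private averages, so their levels are independent. Formula (3) is affine in the variables $I_{kb}$ and $\hat G_{kb}$, whose conditional means are $F_b(U_k)$ and $G_b(U_k)$. Hence, for $1\le b<B$,
$$P(K_i\le b\mid\mathcal F,\Xi,\text{coins})=\bar Q(b)+(1-B^{-1})\big[(1-BA_i)\{R_b(U_i)-R_b(x)\}-BA_ie_{ib}\big].$$

Take differences in $b$ and divide by $Q(b)$. The density of $K_i$ with respect to $Q$ has the form
$$1+(1-BA_i)g_i+A_i\varepsilon_i .$$
Here $g_i$ is $\mathcal F$-measurable, and $\|g_i\|_\infty\le CB^2\rho$ because $R_b$ is Lipschitz near $x$. By (S4), $\|\varepsilon_i\|_\infty\le CB^3(\ell\tau+h^s)$, and its mean over $\Xi$ is bounded by $CB^3h^s$.

By (S1), $B\|g_i\|_\infty+\|\varepsilon_i\|_\infty\le B^{-2}$. There are $B^2$ factors, so telescoping gives
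$$\Big|\prod_i\{1+(1-BA_i)g_i+A_i\varepsilon_i\}-\prod_i\{1+(1-BA_i)g_i\}\Big|\le C\sum_iA_i\|\varepsilon_i\|_\infty.\tag{S5}$$
Without the reset in step 1, the second product would have mean exactly one over the coins. The product is bounded, and the reset has probability at most $e^{-B/3}\le h^s$. Averaging (S5) over the coins proves the first bound.

For fixed coins, the functions $\varepsilon_i$ with $A_i=1$ depend on the shared averages of disjoint sets of units, so they are independent. Averaging the first product over $\Xi$ therefore replaces each $\varepsilon_i$ by its mean. The same telescoping argument then proves the second bound. ∎

### B.3 Proof of (6)

Given $\mathbf U$, the covariates $\mathbf X$ are independent of everything used to compute $\hat{\mathbf U}$, $\tilde{\mathbf Y}_{\mathcal N}$ and $\mathbf V_{\mathcal N}$. We may therefore omit $\mathbf X$. Condition on $\mathcal F$ and work on $\Omega$.

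Given $\Xi$, the columns $j\in\mathcal N$ of a group are independent, because they use independent outcomes, private averages and coins. Let $\Xi'$ be an independent copy of $\Xi$. The $\chi^2$ divergence of the group's levels from $\bigotimes_{j\in\mathcal N}Q_j^{\otimes B^2}$ is
$$\chi^2=E\prod_{j\in\mathcal N}\big(1+\langle\delta_j^\Xi,\delta_j^{\Xi'}\rangle\big)-1,$$
with inner products in $L_2(Q_j^{\otimes B^2})$. Each factor is an inner product of two densities and is nonnegative. Hence $\chi^2\le Ee^S-1$, where $S=\sum_j\langle\delta_j^\Xi,\delta_j^{\Xi'}\rangle$. Lemma B3 gives
$$ES=\sum_j\|E\delta_j^\Xi\|_2^2\le CB^{10}ph^{2s},\qquad|S|\le CB^{10}p(\ell^2\tau^2+h^{2s}).$$
By (S1), the last bound is at most one. Since $e^S\le1+S+S^2$ for $|S|\le1$,
$$\chi^2\le CB^{10}ph^{2s}+CB^{20}p^2\ell^4\tau^4\le CB^{14s+4r+28}\mathcal E_n/n .$$

The groups are independent given $\mathcal F$, and there are at most $n$ of them. The Kullback–Leibler divergence of all levels in the columns $\mathcal N$ from the corresponding product law is thus at most $CB^{14s+4r+28}\mathcal E_n$.

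Under that product law, the ranks in each group and column form independent uniform permutations. Step 3 then returns independent uniforms, and the remaining rows are uniform by construction. This output law does not depend on $\mathcal F$. Data processing and Pinsker's inequality give (6), because negligible probabilities are smaller than any power of $1/n$. ∎

### B.4 Proof of (7)

**Part (1): Units outside active groups.** Reserved units form a fraction $O(B^{-1/2})$ of the sample. At most $C\rho^{-r}\le CnB^{-3}$ bins are occupied, so leftover recipients form a fraction $O(B^{-1})$.

Consider a bin whose centre is at distance at least $(d+1)H$ from $\mathcal U^c$. Assumption 2, the bound $\ell\le\rho/4$ and Chernoff's inequality show that, outside a negligible event:

- the bin has at most $Cn\rho^r$ recipients, so it needs at most $CB^{-1}n\rho^r$ donors from each pool;
- each pool has at least $cB^{-1/2}n\rho^r$ donors in the required bin;
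- each of the disjoint pilot balls contains at least $cnB^{-1/2}(H/B)^r\ge N$ pilot locators.

Such a bin is active if it contains a group. By Assumption 2, all other bins contain an expected fraction $O(H)$ of the units.

**Part (2): Width of a level.** Fix $j$ and a recipient $i$. Let $\Lambda$ be the index of the interval between cut points that contains $(Y_{ij},\zeta_{ij})$. Then $V_{ij}$ lies in $[F_{j,\Lambda-1}(U_i),F_{j\Lambda}(U_i)]$. Call the length of this interval $J$.

Let $\nu$ be the marginal probability of the same interval between cut points. It is a size-biased uniform spacing, so $E\nu=2/(B+1)$. If $J>t$ and the ball of radius $ct$ about $U_i$ lies in $\mathcal U$, then Lipschitz continuity and Assumption 2 give $\nu\ge c't^{r+1}$. By Markov's inequality,
$$EJ\le Ct+CB^{-1}t^{-r-1}.$$
Taking $t=B^{-1/(r+2)}$ gives $EJ\le CB^{-1/(r+2)}$.

**Part (3): Ranking.** By (3) and (S3), $K_{ij}\ne\Lambda$ has probability at most $1/B$.

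If the levels had law $Q_j^{\otimes B^2}$, their randomized probability integral transforms would be independent uniforms, and we could use them to break ties. The transform of $K_{ij}$ and the output $\tilde Y_{ij}$ would be order statistics of equal rank from two independent uniform samples of size $B^2$. The expected distance from $\tilde Y_{ij}$ to $[\bar Q_j(K_{ij}-1),\bar Q_j(K_{ij})]$ would then be at most $1/B$. On $\Omega$, Lemma B3 bounds the actual density of the levels by two, so the actual expectation is at most $2/B$.

Finally, $|\bar Q_j(b)-F_{jb}(U_i)|\le C/B$ for all $b$. Combining the three parts proves (7). ∎

## C Downstream inference

### C.1 Proofs of Corollaries 1 and 2

With $\mathbf V_{\mathcal N}$ in place of $\tilde{\mathbf Y}_{\mathcal N}$, the $p$-values are independent and uniform given $(\mathbf X,\hat{\mathbf U})$. Corollary 1 follows from (6).

For Corollary 2, it remains to show that (4) and $\kappa\le1/(2s-2)$ imply (5). Condition (4) gives $r<2s$. Since $s>1$, this is equivalent to $(r+4-2s)/(4s+2r)<1/(2s)$. Hence
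$$\lambda-\kappa>\frac{1-(s-1)\kappa}{s}\ge\frac1{2s}>\sigma.\qquad∎$$

### C.2 Proof of Proposition 1

Obtain $P_0$ from $P$ by redrawing $X$ from $\mu(\cdot\mid U)$. Then $\{j\}$ is a null set under $P_0$. Since $V_j$ is uniform and independent of $U$, we may choose $g$ so that $\int g(x,u,v)\,\mu(dx\mid u)=0$ for all $u,v$. Put
$$\Psi(\mathbf v)=\prod_i\{1+n^{-1/2}g(X_i,U_i,v_i)\}.$$
The outcome $Y_j$ is almost surely a function of $(U,V_j)$, and $X$ is independent of $(Z,\zeta_j)$ given $(U,Y_j)$. Thus $\Psi(\mathbf V_{\cdot j})$ is the likelihood ratio of $P$ to $P_0$ for $\mathbf X$, $\mathbf U$ and all inputs to column $j$.

Under $P_0$, given $(\mathbf U,\hat{\mathbf U},\mathbf V_{\cdot j},\tilde{\mathbf Y}_{\cdot j})$, the $X_i$ are independent with laws $\mu(\cdot\mid U_i)$. Averaging over them gives
$$E_{\mathbf X}\{\Psi(\mathbf v)\Psi(\mathbf v')\}=\prod_i\big[1+n^{-1}E_{X_i}\{g(X_i,U_i,v_i)g(X_i,U_i,v_i')\}\big].$$
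Expanding the square and telescoping these products yields
$$E_0\{\Psi(\mathbf V_{\cdot j})-\Psi(\tilde{\mathbf Y}_{\cdot j})\}^2\le\frac{C_g}n\sum_iE_0|g(X_i,U_i,V_{ij})-g(X_i,U_i,\tilde Y_{ij})|.$$
The right side tends to zero. Indeed, approximate $g$ in $L_1\{\mu\otimes\mathrm{Unif}(0,1)\}$ by a bounded function that is Lipschitz in $v$. Apply (7) to the approximant and (6) to the approximation error.

For any test $\varphi(\mathbf X,\mathbf U,\hat{\mathbf U},\cdot)\in[0,1]$, it follows that
$$E_P\varphi(\tilde{\mathbf Y}_{\cdot j})=E_0\{\varphi(\tilde{\mathbf Y}_{\cdot j})\Psi(\tilde{\mathbf Y}_{\cdot j})\}+o(1),$$
uniformly in $\varphi$. The average of $\varphi(\mathbf v)\Psi(\mathbf v)$ over $\mathbf X$ lies in $[0,1]$. By (6), replacing $\tilde{\mathbf Y}_{\cdot j}$ by $\mathbf V_{\cdot j}$ on the right costs $o(1)$, and it gives $E_P\varphi(\mathbf V_{\cdot j})$. ∎

## D Proof of Theorem 2

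In both parts, $U$ is uniform on $(0,1)^r$, $X$ is constant and the outcomes are independent given $U$. The full set of outcomes is therefore a null set.

### D.1 Proof of (i)

**Part (1): Construction.** Let the coordinates of each $Z^{(k)}$ be independent Bernoulli variables with mean vector $U$. Choose $w=n^{-\omega}$ with
$$\min(\lambda/2,1/r)<\omega<(1+\kappa)/(2s).$$
Then either $nw^r\to0$, or $qw^2\to0$ polynomially.

Fix a large integer $m_0$. Let $\phi\ne0$ be smooth and supported in $(0,1)^r$, with $|\phi|\le1$ and $\int\phi(z)z_1^m\,dz_1=0$ for $0\le m<m_0$. Pack $[1/4,3/4]^r$ with a grid of cubes $x_k+[0,w)^r$, and put $\phi_k(u)=\phi\{(u-x_k)/w\}$.

For signs $a=(a_{jk})$, let $f_j=\sum_ka_{jk}\phi_k$. Fix $M>0$ and put $t=M(np)^{-1/2}$. Under $P_a$, let $Y_j$ have conditional density $1+tf_j(U)(2y-1)$ on $[0,1]$. Since $tw^{-s}\to0$, we have $P_a\in\mathcal P_n$. Let $P_0$ be the law with $t=0$, under which $\mathbf V=\mathbf Y$.

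**Part (2): The controls reveal little about the bumps.** Put $\beta_k=E|E\{\phi_k(U)\mid Z\}|$. This is the $L_1$ norm of the signed measure $\int\phi_k(u)P_{Z\mid u}\,du$, so $\beta_k\le w^r$.

For a second bound, let $\mathsf B_v$ be the law of $q$ Bernoulli$(v)$ variables, and let $v\in[1/4,3/4]$ be the first coordinate of $x_k$. Fix $z_2,\ldots,z_r$. The Cauchy–Schwarz inequality with respect to $\mathsf B_v$ gives
$$\Big\|\int\phi(z)\mathsf B_{v+wz_1}dz_1\Big\|_1^2\le\sum_{m=0}^q\binom qm\Big\{\frac{w^2}{v(1-v)}\Big\}^m\Big\{\int\phi(z)z_1^m\,dz_1\Big\}^2\le2(6qw^2)^{m_0}$$
whenever $6qw^2\le1/2$. In that case $\beta_k^2\le2w^{2r}(6qw^2)^{m_0}$. There are at most $w^{-r}$ cubes. Thus, for large enough $m_0$, in either case
$$n\sum_k\beta_k^2\to0.\tag{S6}$$

**Part (3): A statistic that the method must preserve.** Define
$$S_a(\mathbf y)=(np)^{-1/2}\sum_{i,j}f_j(U_i)(2y_{ij}-1),\qquad D_{ij}=\tilde Y_{ij}-Y_{ij}.$$
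Under $P_0$, given the method's inputs and randomness, the $U_i$ are independent with laws $P(\cdot\mid Z_i)$. Hence $|E_0\{\phi_k(U_i)\phi_k(U_{i'})D_{ij}D_{i'j}\}|\le\beta_k^2$ for $i\ne i'$. Averaging over uniform signs,
$$\operatorname*{avg}_aE_0\{S_a(\tilde{\mathbf Y})-S_a(\mathbf Y)\}^2=\frac4{np}\sum_{j,k}E_0\Big\{\sum_i\phi_k(U_i)D_{ij}\Big\}^2\le4\mathsf D(P_0)+4n\sum_k\beta_k^2 .$$
This tends to zero by (S6). Choose signs that do no worse than the average.

The likelihood ratio of the sample under $P_a$ to that under $P_0$ has second moment at most $(1+t^2/3)^{np}\le e^{M^2/3}$. By the Cauchy–Schwarz inequality, $S_a(\tilde{\mathbf Y})-S_a(\mathbf Y)\to0$ in probability under $P_a$ as well.

**Part (4): Separation.** Under $P_a$, given $\mathbf U$, the variance of $S_a(\mathbf Y)$ is at most one. Its conditional mean is
$$\frac M{3n}\sum_{i,k}\phi_k(U_i)^2\to\frac{Mv_0}3\quad\text{in probability},\qquad v_0=2^{-r}\int\phi^2 .$$
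In contrast, $S_a(\mathbf V)$ has mean zero and variance at most one. Chebyshev's inequality for the event $\{S_a>Mv_0/6\}$ gives $\liminf\mathsf C(P_a)\ge1-C/M^2$, with $C$ independent of $M$. Let $M\to\infty$. ∎

### D.2 Proof of (ii)

Let $Z^{(k)}\sim N(U,I_r)$. Let $u\in\mathbb R^n$ collect the first coordinates of the embeddings, and let $z\sim N(u,I_n/q)$ collect the averages of their measurements. The rest of $\mathbf Z$ is auxiliary randomness. Take
$$\mathbf Y=t\,ua^\top+\mathbf E,\qquad t^4=q/(np),$$
where $\mathbf E$ has independent standard normal entries. Since $p/(nq)\to\infty$, we have $nt^2\to0$ and $n=o(p)$.

Give $a$ the prior $N(0,I_p)$. With probability tending to one, $t\max_j|a_j|$ is small enough that the law belongs to $\mathcal P_n$. The distortion therefore tends to zero under the mixture, which we denote by $P$. Put $\tilde{\mathbf E}=(2\tilde Y_{ij}-1)$ and $\Gamma=\tilde{\mathbf E}\mathbf Y^\top/p$.

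**Part (1): $\Gamma$ has many large singular values.** Here $V_{ij}=\Phi(E_{ij})$. Vanishing distortion and the Cauchy–Schwarz inequality give
$$n^{-1}\operatorname{tr}\Gamma\to E[\{2\Phi(E_{11})-1\}E_{11}]=\pi^{-1/2}>1/2$$
in probability. Also, $\|\mathbf Y\|_{\rm op}\le2p^{1/2}$ with probability tending to one.

Let $k=\lfloor n/64\rfloor$. Since $\|\tilde{\mathbf E}\|_F\le(np)^{1/2}$, the $k$ largest singular values of $\Gamma$ sum to at most $2(nk)^{1/2}\le n/4$. All singular values sum to at least $\operatorname{tr}\Gamma\ge n/2$, so the $k$th largest is at least $1/4$. Let $\Pi$ project onto the first $k$ right singular vectors. With probability tending to one,
$$\|\Gamma u\|\ge\|\Pi u\|/4.\tag{S7}$$

**Part (2): $\Pi u$ cannot be very small.** Define a reference law $Q$ in which $z$ has its true marginal law. Given $z$, let $u\sim N(z,I_n/q)$ and, independently, let $\mathbf Y$ have independent $N(0,I_n+t^2zz^\top)$ columns. Under $P$, given $(u,z)$, the columns are independent $N(0,I_n+t^2uu^\top)$.

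The contribution of $(u,z)$ to $\mathrm{KL}(P\|Q)$ equals the differential entropy of $z$, which is at most $Cn$. For covariances $\Sigma_1,\Sigma_2\succeq I_n$, the divergence between the centred Gaussian laws is at most $\|\Sigma_1-\Sigma_2\|_F^2/2$. Hence
$$\mathrm{KL}(P\|Q)\le Cn+pt^4E\|uu^\top-zz^\top\|_F^2\le Cn+Cpt^4n^2/q\le Cn .$$

Under $Q$, the projection $\Pi$ is independent of $u$ given $z$. Let $\delta=(nq/p)^{1/4}\to0$ and $\mathcal B=\{\|\Pi u\|^2\le\delta k/q\}$. Anderson's inequality and the lower tail bound for $\chi_k^2$ give $Q(\mathcal B)\le(e\delta)^{k/2}$. By data processing,
$$P(\mathcal B)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log\{1/Q(\mathcal B)\}}\to0.\tag{S8}$$

**Part (3): Separation.** Given $u$ and all of the method's inputs and randomness, $a$ is Gaussian with mean $t\mathbf Y^\top u/(1+t^2\|u\|^2)$ and covariance at most $I_p$. Thus
$$\tilde{\mathbf E}a=\frac{tp\,\Gamma u}{1+t^2\|u\|^2}+\xi,\qquad E\|\xi\|^2\le np .$$
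By (S7) and (S8), with probability tending to one, the squared norm of the first term divided by $np$ is at least
$$c\,t^2p\delta/q=c\{p/(nq)\}^{1/4}\to\infty .$$
So $\|\tilde{\mathbf E}a\|^2/(np)\to\infty$ in probability. The same statistic computed from $\mathbf V$ has mean $1/3$. A slowly diverging threshold separates the two laws with total error tending to zero on average over $a$. It therefore does so for some sequence of vectors $a$ whose laws belong to $\mathcal P_n$. ∎
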